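\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\g}{\gamma}
\newcommand{\ve}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Riemannian Stochastic Gradient Descents That Choose Their Own Batch Sizes: Sharp Convergence Theorems For The Sample Norm Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the norm test for batch sizes as it is implemented: a batch is enlarged until its own empirical variance is small compared with its own mean. With threshold $\theta$ and constant learning rate $\g$, the resulting stochastic gradient descent has the $O(1/T)$ guarantee of deterministic gradient descent on all $L$-smooth problems with bounded variance if and only if $\theta^2+\g L/2<1$. We also determine its worst case sample complexity, and treat infinite variance, adaptive learning rates and arbitrary stopping rules.
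\end{abstract}

\maketitle

\section{Background}

\subsection{Batch sizes fixed in advance}
Let $\M$ be a Riemannian manifold with a retraction $R$, that is, a $C^2$ map $R:T\M\to\M$ whose restrictions $R_x=R|_{T_x\M}$ satisfy $R_x(0)=x$ and $dR_x|_0=\mathrm{id}$. Let $F:\M\to\R$ be a $C^1$ cost function. A \emph{random gradient} of $F$ on a probability space $(\Omega,\mathcal F,\mu)$ is a measurable map $H:\M\times\Omega\to T\M$ with $H(x,\omega)\in T_x\M$ and $\int_\Omega H(x,\omega)\,d\mu=\nabla F(x)$. Given independent samples $\{\omega_{t,j}\}_{t\ge0,\,j\ge1}$ with distribution $\mu$, the stochastic gradient descent with learning rates $\g_t$ and batch sizes $b_t$ is
\begin{equation}\label{eq-SGD}
x_{t+1}=R_{x_t}(-\g_t\,g_t),\qquad g_t=G_{t,b_t},\qquad G_{t,n}=\frac1n\sum_{j=1}^nH(x_t,\omega_{t,j}).
\end{equation}
We omit base points from norms and inner products. Wu extended Bonnabel's convergence theorem \cite{Bonnabel} to varying batch sizes as follows.

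\begin{theorem}\cite[Corollary 2.7]{Wu}\label{THM-Wu}
Suppose that the iterates stay in a compact set $K$, that $\|H\|\le A$ on $K\times\Omega$, and that $\|\nabla(F\circ R_x)(v)-\nabla F(x)\|\le L\|v\|$ for $x\in K$ and $\|v\|\le A$. Let $\{b_t\}$ be any deterministic sequence of positive integers, and let $\g_t\in(0,1]$ satisfy
\begin{equation}\label{eq-RM}
\sum_{t=0}^\infty\g_t=\infty,\qquad\sum_{t=0}^\infty\g_t^2<\infty .
\end{equation}
Then, almost surely, $F(x_t)$ converges and $\|\nabla F(x_t)\|\to0$.
\end{theorem}

Adaptive batch sizes are among the motivations of \cite{Wu}. However, the proof needs $g_t$ to be unbiased. This fails when $b_t$ is chosen by looking at the batch, since a sample mean evaluated at a stopping time is in general biased \cite{CR}.

\subsection{The norm test}
A standard adaptive rule is the norm test of Byrd, Chin, Nocedal and Wu \cite{BCNW}, which is also the basis of the big batch method of De, Yadav, Jacobs and Goldstein \cite{DYJG}. See \cite[Section 5.2]{BCN} for a survey. Its \emph{ideal} form asks for a batch size $n$ with
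\begin{equation}\label{eq-ideal}
\frac1n\int_\Omega\|H(x_t,\omega)-\nabla F(x_t)\|^2\,d\mu\le\theta^2\|\nabla F(x_t)\|^2 .
\end{equation}
Under \eqref{eq-ideal}, every constant learning rate with $\g L(1+\theta^2)<2$ gives the rates of deterministic gradient descent. But neither side of \eqref{eq-ideal} is known to the algorithm. Implementations use the \emph{sample norm test}
\begin{equation}\label{eq-test}
\frac{V_{t,n}}{n}\le\theta^2\|G_{t,n}\|^2,\qquad\text{where}\quad V_{t,n}=\frac1{n-1}\sum_{j=1}^n\|H(x_t,\omega_{t,j})-G_{t,n}\|^2 .
\end{equation}
They start from the previous batch size and enlarge the batch when \eqref{eq-test} fails.

The convergence theorems in \cite{BCNW,DYJG}, and in later work such as \cite{BBN,LLK}, either assume a condition like \eqref{eq-ideal} that involves the true gradient, or prescribe the growth of the batches. The test \eqref{eq-test} is offered as a heuristic substitute. It does not imply \eqref{eq-ideal}: near a stationary point, it tends to accept precisely those batches whose means are too large. Sample sizes that are stopping times are analyzed in \cite{HGP,SHP}, where they are also forced to exceed a deterministic sequence tending to infinity. Among recent preprints, \cite{FUKSH} chooses each batch size before drawing the batch, and \cite{SP} designs a new method whose sample sizes are driven by its own estimates. We know of no convergence theorem for \eqref{eq-test} itself with a constant learning rate and without such safeguards, even in Euclidean spaces.

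\subsection{Contributions}
We determine when the sample norm test works and what it costs. No constant below depends on the dimension.
\begin{enumerate}
\item If $\theta^2+\g L/2<1$ and the variance is bounded, then $\sum_t\E\|\nabla F(x_t)\|^2$ is bounded as for deterministic gradient descent, up to one additive term. The convergence is linear under a Polyak--{\L}ojasiewicz inequality when the noise does not vanish. A polynomial rate survives when the variance is infinite, with no clipping. See Theorem \ref{THM-main}. With the learning rates of Li and Orabona \cite{LO}, one does not need to know $L$. See Theorem \ref{THM-adaptive}.
\item The condition $\theta^2+\g L/2<1$ is sharp, and it is strictly stronger than the condition for the ideal test. For $\theta\ge1$ no constant learning rate is safe. See Theorem \ref{THM-sharp}.
\item If the noise has $s\ge2$ bounded moments, then the worst case number of samples needed to reach $\|\nabla F\|\le\ve$ has the exact order
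\[
\ve^{-4}\log(1/\ve)+\ve^{-3s/(s-1)} .
\]
So the test matches the usual $\ve^{-4}$ of \cite{GL} up to a logarithm exactly when $s\ge4$. Under bounded variance alone, where $\ve^{-4}$ is optimal \cite{ACDFSW}, it needs $\ve^{-6}$. See Theorem \ref{THM-samples}.
\item Theorem \ref{THM-Wu} remains true for every stopping rule that never decreases the batch size. See Theorem \ref{THM-stopping}.
\end{enumerate}
The main tool is Lemma \ref{lemma-key}, a distribution-free inequality for stopped sample means. Together with Lemma \ref{lemma-bias}, it bounds the harm done by the test in one iteration by the expected decrease of the reciprocal batch size in that iteration. These decreases telescope. A similar telescoping is familiar for adaptive learning rates, as in \cite{LO}. The proof also uses a classical observation about self-normalized sums \cite{LMRS}: a single dominant sample makes Student's statistic close to $\pm1$.

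\section{Convergence Theorems}\label{sec-THM}

This section contains the statements. All proofs are in Section \ref{sec-proofs}.

\subsection{Batch sizes that are stopping times}
Let $\G_t$ be the $\sigma$-algebra generated by $\{\omega_{k,j}\}_{k<t,\,j\ge1}$, and write $\E_t=\E(\,\cdot\mid\G_t)$.

\begin{assumption}\label{as-cost}
$K$ is a Borel subset of $\M$, and $L>0$, $A\in(0,\infty]$, $p\in(1,2]$ and $\sigma>0$ are constants such that
\begin{enumerate}
\item $F^\ast:=\inf_KF>-\infty$,
\item $F(R_x(v))\le F(x)+\langle\nabla F(x),v\rangle+\frac L2\|v\|^2$ for $x\in K$ and $\|v\|\le A$,
\item $\int_\Omega\|H(x,\omega)-\nabla F(x)\|^p\,d\mu\le\sigma^p$ for $x\in K$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as-algorithm}
The iterates are generated by \eqref{eq-SGD} from a fixed point $x_0$, and for all $t\ge0$:
\begin{enumerate}
\item the learning rate $\g_t>0$ and the \emph{starting size} $a_t\in\{1,2,\dots\}$ are $\G_t$-measurable,
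\item $a_t\le b_t<\infty$, and the event $\{b_t\le n\}$ is determined by $\G_t$ and $\omega_{t,1},\dots,\omega_{t,n}$,
\item $x_t\in K$ and $\g_t\|g_t\|\le A$.
\end{enumerate}
\end{assumption}

We write $\Delta=F(x_0)-F^\ast$. The set $K$ need not be compact, and the last condition is vacuous when $K=\M$ and $A=\infty$. In the setting of Theorem \ref{THM-Wu}, Assumption \ref{as-cost} holds with $p=2$ and $\sigma=2A$ by \cite[Lemma 3.1]{Wu}.

\begin{assumption}\label{as-test}
$\theta>0$, $a_0\ge2$, $a_{t+1}\ge b_t$ for all $t$, and one of the following holds.
\begin{enumerate}[(I)]
\item (Repeated test.) For all $t$, inequality \eqref{eq-test} holds with $n=b_t$.
\item (Single test.) $p=2$, $\|H-\nabla F\|\le\sigma$ on $K\times\Omega$, and, for all $t$,
\[
a_{t+1}\ge2a_t\qquad\text{or}\qquad V_{t,a_t}/a_{t+1}\le\theta^2\|G_{t,a_t}\|^2 .
\]
\end{enumerate}
\end{assumption}

The main example of (I) is the \emph{sequential rule}, as in \cite{DYJG}. Fix a map $n\mapsto n^+$ of integers with $n<n^+\le2n$. Test the sizes $a_t,a_t^+,(a_t^+)^+,\dots$ in turn, let $b_t$ be the first that passes, and set $a_{t+1}=b_t$. This loop ends almost surely when $\nabla F(x_t)\ne0$, by the law of large numbers. For $p=2$ it also ends at stationary points, by the central limit theorem and the zero-one law.

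Case (II) contains the rule of \cite{BCNW}, which after a failure augments the batch once, to the size $V_{t,a_t}/(\theta^2\|G_{t,a_t}\|^2)$ rounded up. It also contains the variant that postpones the augmentation to the next iteration.

\subsection{Two convergence theorems for the sample norm test}

\begin{theorem}\label{THM-main}
Let Assumptions \ref{as-cost}, \ref{as-algorithm} and \ref{as-test} hold with a constant learning rate $\g_t=\g$ satisfying
\begin{equation}\label{eq-region}
\theta^2+\frac{\g L}{2}<1 .
\end{equation}
There is a constant $C$, depending only on $p$, $\theta$ and $\g L$, with the following properties.
\begin{enumerate}[1.]
\item For all $T\ge1$,
\begin{equation}\label{eq-rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2\le C\left(\frac{\Delta}{\g T}+\frac{\sigma^2}{(a_0T)^{2-2/p}}\right).
\end{equation}
\item If $p=2$, then
\begin{equation}\label{eq-sum}
\sum_{t=0}^\infty\E\|\nabla F(x_t)\|^2\le C\left(\frac\Delta\g+\frac{\sigma^2}{a_0}\right).
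\end{equation}
In particular, $\|\nabla F(x_t)\|\to0$ almost surely and in mean square. Moreover, $F(x_t)$ converges almost surely.
\item Let $p=2$. Suppose that there are $\lambda,\sigma_0>0$ such that $\|\nabla F(x)\|^2\ge2\lambda(F(x)-F^\ast)$ and $\int_\Omega\|H(x,\omega)-\nabla F(x)\|\,d\mu\ge\sigma_0$ for all $x\in K$. Then
\[
\E F(x_t)-F^\ast\le C\left(\Delta+\frac{\g\sigma^2}{a_0}\right)\exp\left(-\frac tC\min\left\{\g\lambda,\frac{\sigma_0^2}{\sigma^2}\right\}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The last term of \eqref{eq-rate} cannot be improved, and $\sigma_0$ cannot be dropped from conclusion 3. Take $F(x)=Lx^2/2$ on $\R$, $q=1/(2a_0T)$, and $x_0$ with $F'(x_0)=\sigma q^{1-1/p}/2$. Let $H(x_0,\cdot)$ equal $F'(x_0)/q$ with probability $q$ and $0$ otherwise, and let $H=F'$ at all other points. With probability at least $1/2$, the sequential rule sees only zeros for $T$ iterations and does not move.
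\end{remark}

The next theorem covers the adaptive learning rates of \cite{LO} and \cite[Theorem 2.5]{Wu}, which correspond to $1/2<\nu\le1$.

\begin{theorem}\label{THM-adaptive}
Let Assumptions \ref{as-cost}, \ref{as-algorithm} and \ref{as-test} hold with $p=2$, $\theta<1$ and
\[
\g_t=\g_0\Big(1+\beta\sum_{k<t}\|g_k\|^2\Big)^{-\nu},\qquad\text{where }\g_0,\beta>0\text{ and }0<\nu\le1 .
\]
Then, almost surely, $\g_t$ has a positive limit, $F(x_t)$ converges and $\sum_t\|\nabla F(x_t)\|^2<\infty$.
\end{theorem}

\subsection{Sharpness of the threshold}
The examples below have $\M=K=\R^d$, $R_x(v)=x+v$, $F(x)=L\|x\|^2/2$, a finite sample space, and a random gradient $H$ that is Lipschitz in $x$ with $H-\nabla F$ bounded. In all of them, every possible batch of size $a_0$ passes \eqref{eq-test} strictly at every iterate. So the rules described above keep the batch size $a_0$ forever.

\begin{theorem}\label{THM-sharp}
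Fix $\theta,\g,L>0$ and $a_0\ge2$.
\begin{enumerate}[1.]
\item If $\theta^2+\g L/2>1$, there is such an example in which $\inf_t\|\nabla F(x_t)\|>0$ on every run. If $\g L<2$, its iterates stay in a fixed compact set.
\item If $\theta^2+\g L/2=1$, no constant $C$ makes \eqref{eq-sum} true for all such examples.
\end{enumerate}
\end{theorem}

For instance, the natural learning rate for the ideal test is $\g=1/((1+\theta^2)L)$. With the sample test, this rate is safe for $\theta<2^{-1/4}\approx0.84$ and can fail for every larger $\theta$.

\begin{remark}
The sample inner product and orthogonality tests of \cite{BBN} bound the parts of $V_{t,n}/n$ parallel and orthogonal to $G_{t,n}$ by $\theta_1^2\|G_{t,n}\|^2$ and $\theta_2^2\|G_{t,n}\|^2$. Together they imply \eqref{eq-test} with $\theta^2=\theta_1^2+\theta_2^2$, so Theorem \ref{THM-main} applies to them. In our examples all sampled gradients at a point have the same length, so the parallel part vanishes when $n=2$. Hence, for $a_0=2$ and $\theta_2\ge1$, these two tests can fail for every $\theta_1$ and $\g$. This remark does not cover the additional safeguard by running averages proposed in \cite{BBN}.
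\end{remark}

\subsection{The number of samples}
Define
\[
T_\ve=\min\{t:\|\nabla F(x_t)\|\le\ve\},\qquad N_\ve=\sum_{t<T_\ve}b_t,\qquad\Psi_s(\ve)=\ve^{-4}\log(1/\ve)+\ve^{-3s/(s-1)} .
\]

\begin{theorem}\label{THM-samples}
Let Assumptions \ref{as-cost} and \ref{as-algorithm} hold, with the moment bound strengthened to $\int_\Omega\|H(x,\omega)-\nabla F(x)\|^s\,d\mu\le\sigma^s$ on $K$ for some $s\ge2$. Use the sequential rule with a constant learning rate satisfying \eqref{eq-region}.
\begin{enumerate}[1.]
\item For $0<\eta<1$ there is a constant $C=C(s,\theta,\g,L,\Delta,\sigma,a_0,\eta)$ such that $\Prob(N_\ve\le C\Psi_s(\ve))\ge1-\eta$ for all $0<\ve\le1/2$.
\item Let $L=\sigma=1$, $a_0=2$ and $n^+=2n$. There is a constant $c=c(s,\theta,\g)>0$ such that, for every sufficiently small $\ve$, some problem on $\R$ with $\Delta\le1$ has $\Prob(N_\ve\ge c\Psi_s(\ve))\ge1/2$.
\end{enumerate}
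\end{theorem}

\subsection{Arbitrary stopping rules}
With decaying learning rates, it does not matter which test is used.

\begin{theorem}\label{THM-stopping}
Let Assumptions \ref{as-cost} and \ref{as-algorithm} hold with $p=2$ and deterministic learning rates satisfying \eqref{eq-RM}. Further assume that
\begin{enumerate}
\item for some $L'$, $\big|\,\|\nabla F(R_x(v))\|-\|\nabla F(x)\|\,\big|\le L'\|v\|$ for $x\in K$ and $\|v\|\le A$,
\item $\sum_t\g_t\,\E(1/a_t-1/b_t)<\infty$.
\end{enumerate}
Then, almost surely, $F(x_t)$ converges and $\|\nabla F(x_t)\|\to0$.
\end{theorem}

Condition (1) holds in the setting of Theorem \ref{THM-Wu} by \cite[Lemmas 3.1 and 3.5]{Wu}. Condition (2) holds when $a_t=b_t$, which recovers Theorem \ref{THM-Wu}. By telescoping, it also holds whenever $a_{t+1}\ge b_t$ for all $t$. It cannot be omitted. Take $F(x)=x^2/2$ and $H=x\pm1$ with equal probabilities. Let $a_t=1$, and draw a second sample exactly when the first is $x_t-1$. Then $\E_tg_t=x_t+1/4$, so $x_t\to-1/4$.

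\section{Proofs}\label{sec-proofs}

\subsection{Stopped sample means}
In this subsection, $\omega_1,\omega_2,\dots$ are independent and identically distributed, and $X_j$ is a fixed measurable function of $\omega_j$ with values in a Euclidean space. We put $m=\E X_j$ and $\xi_j=X_j-m$, and assume that $\E\|\xi_j\|^p\le\sigma^p$. Define
\[
\Sigma_n=\sum_{j\le n}X_j,\qquad G_n=\frac{\Sigma_n}n,\qquad P_n=\sum_{j\le n}\|X_j\|^2,\qquad Q_n=\sum_{i,j\le n,\ i\ne j}\langle X_i,X_j\rangle=\|\Sigma_n\|^2-P_n .
\]
Let $S_n$ and $Z_n$ be defined like $\Sigma_n$ and $Q_n$, with $\xi_j$ in place of $X_j$. Then
\begin{equation}\label{eq-hoeffding}
Q_n=n(n-1)\|m\|^2+2(n-1)\langle m,S_n\rangle+Z_n .
\end{equation}
Let $a$ be a positive integer, $\tau\ge a$ a finite stopping time of $\{\omega_j\}$, and $\delta\in(0,1]$ any number with $\E(1-a/\tau)\le\delta$. Put
\[
\alpha=1-\frac1p\in\Big(0,\frac12\Big],\qquad\rho=\sigma a^{-\alpha},\qquad e=\delta^\alpha\rho,\qquad\Lg=\{\tau>2a\},\qquad\tau'=\min\{\tau,2a\}.
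\]
Since $1-a/\tau>1/2$ on $\Lg$ and $0\le\tau'-a\le\min\{a,\,2a(1-a/\tau)\}$, we have
\begin{equation}\label{eq-tau}
\Prob(\Lg)\le2\delta,\qquad\E(\tau'-a)\le2a\delta,\qquad\E(\tau'-a)^2\le2a^2\delta .
\end{equation}
Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and $\theta$ and may change from line to line.

\begin{lemma}\label{lemma-maximal}
We have
\[
\Big\|\sup_n\frac{\|S_n\|}{n+a}\Big\|_{L^p}\le C\rho,\qquad\Big\|\sup_n\frac{|Z_n|}{(n+a)^2}\Big\|_{L^p}\le C\rho^2 .
\]
The same bounds hold for $\Sigma_n$ and $Q_n$, with $\|m\|+\rho$ in place of $\rho$.
\end{lemma}

\begin{proof}
Martingale differences $d_j$ in a Euclidean space satisfy the von Bahr--Esseen inequality $\E\|\sum d_j\|^p\le C\sum\E\|d_j\|^p$. It follows by induction from $\|u+v\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,v\rangle+C\|v\|^p$, so $C$ does not depend on the dimension. For increasing weights $w_j>0$, summation by parts gives $\|\sum_{j\le n}d_j\|/w_n\le2\max_{k\le n}\|\sum_{j\le k}d_j/w_j\|$. Hence, by Doob's inequality,
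\[
\E\sup_n\Big\|\frac1{w_n}\sum_{j\le n}d_j\Big\|^p\le C\sum_j\frac{\E\|d_j\|^p}{w_j^p}.
\]
For $d_j=\xi_j$ and $w_j=j+a$, the right side is at most $C\sigma^pa^{1-p}=C\rho^p$. The martingale $Z_n$ has differences $d_j=2\langle S_{j-1},\xi_j\rangle$ with $\E|d_j|^p\le Cj\sigma^{2p}$. For $w_j=(j+a)^2$, the right side is at most $C\sigma^{2p}a^{2-2p}=C\rho^{2p}$. The last assertion follows from $\Sigma_n=nm+S_n$ and \eqref{eq-hoeffding}.
\end{proof}

\begin{lemma}\label{lemma-bias}
$\|\E G_\tau-m\|\le Ce$. If $p=2$ and $v=\E\|\xi_1\|^2$, then also $\|G_\tau-m\|_{L^2}\le\sqrt{v/a}+Ce$.
\end{lemma}

\begin{proof}
Write
\[
G_\tau-m=\frac{S_{\tau'}}a-\frac{S_{\tau'}}a\Big(1-\frac a\tau\Big)+\frac{S_\tau-S_{\tau'}}\tau .
\]
The first term has mean zero because $\tau'$ is bounded. By Lemma \ref{lemma-maximal}, $\|S_{\tau'}/a\|_{L^p}\le C\rho$. Also, $\|1-a/\tau\|_{L^{1/\alpha}}\le\delta^\alpha$. So the second term has $L^1$ norm at most $Ce$ by H\"older's inequality. The third term vanishes outside $\Lg$. On $\Lg$, its norm is at most $\sup_n\|S_{2a+n}-S_{2a}\|/(n+a)$, which is independent of $\Lg$. So its $L^1$ norm is at most $C\delta\rho\le Ce$.

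If $p=2$, the same argument bounds the $L^2$ norm of the third term by $C\sqrt\delta\rho=Ce$. The first two terms add up to $S_{\tau'}/\tau$. Its $L^2$ norm is at most $\sqrt{v\,\E\tau'}/a\le\sqrt{v(1+2\delta)/a}\le\sqrt{v/a}+\sqrt2\,e$.
\end{proof}

Let $V_n=\frac1{n-1}\sum_{j\le n}\|X_j-G_n\|^2$. The next lemma is the heart of the paper. Note that it bounds a second moment although $X_j$ may have none.

\begin{lemma}\label{lemma-key}
Suppose that $a\ge2$, $0<\theta<1$ and $V_\tau/\tau\le\theta^2\|G_\tau\|^2$ almost surely. For every $\zeta>0$ there is a constant $C_\zeta$, depending only on $p$, $\theta$ and $\zeta$, such that
\begin{equation}\label{eq-key}
\E\|G_\tau\|^2\le\frac{1+\zeta}{1-\theta^2}\|m\|^2+C_\zeta e^2 .
\end{equation}
If $p=2$, then also
\begin{equation}\label{eq-key-2}
(\E\|\xi_1\|)^2/a\le C(\|m\|^2+e^2).
\end{equation}
\end{lemma}

\begin{proof}
Expanding the squares gives $\|G_n\|^2-V_n/n=Q_n/(n(n-1))$. Put $\kappa=(1-\theta^2)/2$. If the test passes at $n\ge2$, then
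\begin{equation}\label{eq-pass}
(1-\theta^2)\|G_n\|^2\le\frac{Q_n}{n(n-1)},\qquad Q_n\ge\kappa\|\Sigma_n\|^2,\qquad P_n\le(1-\kappa)\|\Sigma_n\|^2 .
\end{equation}
The last inequality gives $\|X_i\|\le(1-\kappa/2)(\|X_i\|+\|\Sigma_n-X_i\|)$. So no sample dominates a batch that passes:
\begin{equation}\label{eq-dominate}
\|X_i\|\le\frac2\kappa\|\Sigma_n-X_i\|\quad\text{for all }i\le n .
\end{equation}

Let $\delta_0\le1/64$ be a small constant, depending on $p$, $\theta$ and $\zeta$, to be chosen below. By \eqref{eq-pass}, \eqref{eq-hoeffding} and Lemma \ref{lemma-maximal},
\[
(1-\theta^2)\E\|G_\tau\|^2\le\|m\|^2+C\|m\|\rho+C\rho^2 .
\]
If $\delta>\delta_0$, then $\rho\le\delta_0^{-\alpha}e$, and \eqref{eq-key} follows from Young's inequality. So does \eqref{eq-key-2}, for which we take $\zeta=1$ and note that its left side is at most $\rho^2$. From now on, $\delta\le\delta_0$.

\medskip\noindent\emph{Step 1. Truncation.}
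Put $q=8\delta/a$ and choose $u\ge0$ with
\[
\Prob(\|X_1\|>u)\le q\le\Prob(\|X_1\|\ge u).
\]
Let $Y_j=X_j\mathbf 1_{\{\|X_j\|\le u\}}$ and $O_j=X_j-Y_j$, and put
\[
m'=\E Y_1,\qquad r^2=\|m'\|^2+\frac{\E\|Y_1\|^2}a,\qquad h=\E\|O_1\| .
\]
By H\"older's inequality,
\begin{equation}\label{eq-h}
\|m'-m\|\le h\le q\|m\|+\sigma q^\alpha\le C(\delta\|m\|+e).
\end{equation}
A superscript $Y$ marks sums formed from the $Y_j$. Let $M=\max_{n\le2a}\|\Sigma_n^Y\|$, and let $M_i$ be the same maximum with $Y_i$ replaced by $0$. By Doob's inequality, $M$ and $M_i$ have $L^2$ norms at most $2a\|m'\|+2(2a\,\E\|Y_1\|^2)^{1/2}\le5ar$.

We claim that $u\le20ar/\kappa$. Suppose not. For $i\le a$, consider the event
\[
\mathcal E_i=\{\|X_i\|\ge u\}\cap\{\|X_j\|\le u\text{ for all }j\le2a,\ j\ne i\}\cap\{M_i\le10ar\}.
\]
The first of these three events is independent of the other two. So $\Prob(\mathcal E_i)\ge q(1-2aq-\frac14)\ge q/2$. On $\mathcal E_i$ we have $\|X_j\|=\|Y_j\|\le2M_i<u$ for all $j\le2a$ with $j\ne i$. So the events $\mathcal E_i$ are disjoint. Also, on $\mathcal E_i$,
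\[
\|\Sigma_n-X_i\|\le10ar<\frac\kappa2\|X_i\|\quad\text{for }a\le n\le2a .
\]
By \eqref{eq-dominate}, $\mathcal E_i\subset\Lg$ up to a null set. Thus $\Prob(\Lg)\ge aq/2=4\delta$, which contradicts \eqref{eq-tau}. This proves the claim.

The claim gives $\E\|Y_1\|^4\le u^2\E\|Y_1\|^2\le Ca^3r^4$. Using Doob's inequality and expanding the powers, we get
\[
\E M^4+\E(P^Y_{2a})^2\le C\big(a^4\|m'\|^4+a\,\E\|Y_1\|^4+a^2(\E\|Y_1\|^2)^2\big)\le Ca^4r^4 .
\]
Next, for all $n\le2a$,
\[
|Q_n-Q_n^Y|\le W:=\sum_{i\le2a}\|O_i\|\Big(2M_i+\sum_{j\le2a,\ j\ne i}\|O_j\|\Big).
\]
The two factors in each summand are independent. Put $\Xi=\sqrt\delta\,r^2+h(r+h)$. By the Cauchy--Schwarz inequality and \eqref{eq-tau}, we conclude that
\begin{equation}\label{eq-errors}
\E\big((M^2+P^Y_{2a})\mathbf 1_\Lg\big)+\E W\le Ca^2\,\Xi .
\end{equation}

\medskip\noindent\emph{Step 2. Short batches.}
We have $Q^Y_{n+1}-Q^Y_n=2\langle\Sigma^Y_n,Y_{n+1}\rangle$. Since $\tau'$ is a bounded stopping time, \eqref{eq-tau} gives
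\[
\E Q^Y_{\tau'}=a(a-1)\|m'\|^2+2\,\E\sum_{n=a}^{\tau'-1}\langle\Sigma^Y_n,m'\rangle\le a(a-1)\|m'\|^2+2r\,\E\big((\tau'-a)M\big)\le a(a-1)\|m'\|^2+Ca^2\,\Xi .
\]
On $\Lg$ we have $Q^Y_{\tau'}\ge-P^Y_{2a}$. Hence $\E(Q_\tau\mathbf 1_{\Lg^c})\le\E Q^Y_{\tau'}+\E(P^Y_{2a}\mathbf 1_\Lg)+\E W$. Since $Q_\tau\ge0$ and $\tau\ge a$, inequalities \eqref{eq-pass} and \eqref{eq-errors} yield
\begin{equation}\label{eq-short}
(1-\theta^2)\,\E\big(\|G_\tau\|^2\mathbf 1_{\Lg^c}\big)\le\frac{\E(Q_\tau\mathbf 1_{\Lg^c})}{a(a-1)}\le\|m'\|^2+C\,\Xi .
\end{equation}

\medskip\noindent\emph{Step 3. A bound for $r$.}
On $\Lg^c$ we have $P^Y_a\le P_\tau\le\|\Sigma_\tau\|^2\le4a^2\|G_\tau\|^2$ by \eqref{eq-pass}. So \eqref{eq-errors} and \eqref{eq-short} give
\[
r^2=\|m'\|^2+\frac{\E P^Y_a}{a^2}\le C\|m'\|^2+C\big(\sqrt\delta\,r^2+hr+h^2\big).
\]
We require $\delta_0$ to be so small that $C\sqrt{\delta_0}\le1/2$ here. Then $r\le C(\|m'\|+h)$. With \eqref{eq-h}, this shows that
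\begin{equation}\label{eq-r}
r\le C(\|m\|+e),\qquad\Xi\le C\big(\sqrt\delta\,\|m\|^2+e\|m\|+e^2\big).
\end{equation}
Since $\E\|\xi_1\|\le\|m\|+\sqrt a\,r+h$, inequality \eqref{eq-key-2} follows.

\medskip\noindent\emph{Step 4. Long batches.}
On $\Lg$, let $\Sigma'$ and $Q'$ be formed from the samples with indices in $(2a,\tau]$. From $\Sigma_\tau=\Sigma_{2a}+\Sigma'$ we get $\langle\Sigma_{2a},\Sigma'\rangle\le\langle\Sigma_\tau,\Sigma'\rangle$ and $\langle\Sigma_{2a},\Sigma'\rangle\le\langle\Sigma_\tau,\Sigma_{2a}\rangle$. Therefore,
\[
\kappa\|\Sigma_\tau\|^2\le Q_\tau\le Q_{2a}+Q'+2\|\Sigma_\tau\|\min\{\|\Sigma_{2a}\|,\|\Sigma'\|\}.
\]
Apply Young's inequality to the last term. Then use $Q_{2a}\le M^2+W$ and $\min\{y,z\}^2\le y^{2-p}z^p$. This gives
\[
\|G_\tau\|^2\le C\left(\frac{M^2+W}{a^2}+\frac{|Q'|}{\tau^2}+\|G_{2a}\|^{2-p}\Big(\frac{\|\Sigma'\|}\tau\Big)^p\right)\quad\text{on }\Lg .
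\]
The quantities $|Q'|/\tau^2$ and $\|\Sigma'\|/\tau$ are bounded by the suprema in Lemma \ref{lemma-maximal} for the sequence $X_{2a+1},X_{2a+2},\dots$. These suprema are independent of $(\mathbf 1_\Lg,G_{2a})$. By H\"older's inequality and Lemma \ref{lemma-maximal},
\[
\E\big(\|G_{2a}\|^{2-p}\mathbf 1_\Lg\big)\le C(\|m\|+\rho)^{2-p}\,\Prob(\Lg)^{2\alpha}.
\]
Since $\delta\le\delta^{2\alpha}$, we obtain
\begin{equation}\label{eq-long}
\E\big(\|G_\tau\|^2\mathbf 1_\Lg\big)\le C\,\Xi+C\delta^{2\alpha}(\|m\|+\rho)^2\le C\big(\Xi+\delta^{2\alpha}\|m\|^2+e^2\big).
\end{equation}

Combining \eqref{eq-h}, \eqref{eq-short}, \eqref{eq-r} and \eqref{eq-long}, we have
\[
(1-\theta^2)\E\|G_\tau\|^2\le\|m\|^2+C\big(\delta^\alpha\|m\|^2+e\|m\|+e^2\big).
\]
Finally, we require that $C\delta_0^\alpha\le\zeta/2$ here. Then \eqref{eq-key} follows from Young's inequality.
\end{proof}

\subsection{The proofs of Theorems \ref{THM-main} and \ref{THM-adaptive}}
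In this subsection, Assumptions \ref{as-cost}, \ref{as-algorithm} and \ref{as-test} hold with $\theta<1$. Put
\[
m_t=\nabla F(x_t),\qquad D_t=\E_t\Big(\frac1{a_t}-\frac1{a_{t+1}}\Big)\ge0,\qquad e_t=\sigma D_t^\alpha .
\]
By telescoping,
\begin{equation}\label{eq-telescope}
\sum_{t=0}^\infty\E D_t\le\frac1{a_0}.
\end{equation}

\begin{lemma}\label{lemma-step}
For every $\zeta>0$,
\begin{equation}\label{eq-moments}
\|\E_tg_t-m_t\|\le Ce_t,\qquad\E_t\|g_t\|^2\le\frac{1+\zeta}{1-\theta^2}\|m_t\|^2+C_\zeta e_t^2 .
\end{equation}
If $p=2$, then
\begin{equation}\label{eq-noise}
\frac1{a_t}\Big(\int_\Omega\|H(x_t,\omega)-m_t\|\,d\mu\Big)^2\le C(\|m_t\|^2+e_t^2).
\end{equation}
If $\theta^2+\bar\g L/2<1$, there are constants $0<c_1\le C_1$, depending only on $p$, $\theta$ and $\bar\g L$, such that
\begin{equation}\label{eq-descent}
\E_tF(x_{t+1})\le F(x_t)-c_1\g_t\|m_t\|^2+C_1\g_te_t^2\quad\text{on the event }\{\g_t\le\bar\g\}.
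\end{equation}
\end{lemma}

\begin{proof}
Condition on $\G_t$, and take $X_j=H(x_t,\omega_{t,j})$, $a=a_t$ and $\tau=b_t$. Since $a_{t+1}\ge b_t$, we may take $\delta=a_tD_t$, so that $e=e_t$. If $D_t=0$, we let $\delta\to0$ instead. Lemma \ref{lemma-bias} gives the first inequality in \eqref{eq-moments}. In case (I), the second inequality and \eqref{eq-noise} are Lemma \ref{lemma-key}.

In case (II) we have $V_a\le\frac1{a-1}\sum_{j\le a}\|\xi_j\|^2\le2\sigma^2$. Each of the two alternatives in (II) implies that
\[
\frac{V_a}a\le\theta^2\|G_a\|^2+2V_a\Big(\frac1a-\frac1{a_{t+1}}\Big).
\]
Let $v=\E_t\|\xi_1\|^2$. Taking conditional expectations, we get $v/a\le\theta^2(\|m_t\|^2+v/a)+4e_t^2$, that is,
\[
\|m_t\|^2+\frac va\le\frac{\|m_t\|^2+4e_t^2}{1-\theta^2}.
\]
This gives \eqref{eq-noise}. By Lemma \ref{lemma-bias},
\[
\E_t\|g_t\|^2\le\|m_t\|^2+C\|m_t\|e_t+\big(\sqrt{v/a}+Ce_t\big)^2\le(1+\zeta)\Big(\|m_t\|^2+\frac va\Big)+C_\zeta e_t^2 ,
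\]
which completes the proof of \eqref{eq-moments}.

On $\{\g_t\le\bar\g\}$, Assumption \ref{as-cost}(2), \eqref{eq-moments} and Young's inequality give
\[
\E_tF(x_{t+1})\le F(x_t)-\g_t\Big(1-\zeta-\frac{(1+\zeta)\bar\g L}{2(1-\theta^2)}\Big)\|m_t\|^2+C_\zeta\g_te_t^2 .
\]
The bracket is positive for small $\zeta$. This proves \eqref{eq-descent}.
\end{proof}

We will use two classical facts. The first is the Robbins--Siegmund theorem \cite{RS}: if nonnegative adapted sequences satisfy $\E_tU_{t+1}\le U_t-U_t'+U_t''$, then, almost surely on $\{\sum U_t''<\infty\}$, $U_t$ converges and $\sum U_t'<\infty$. The second is the conditional Borel--Cantelli lemma: if $U_t\ge0$ is $\G_{t+1}$-measurable, then almost surely $\sum\E_tU_t<\infty$ implies $\sum U_t<\infty$, and the converse holds when $U_t\le1$.

\begin{proof}[Proof of Theorem \ref{THM-main}]
Take expectations in \eqref{eq-descent} with $\bar\g=\g$ and sum over $t<T$. Since $2\alpha\le1$, Jensen's inequality and \eqref{eq-telescope} give
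\[
c_1\sum_{t<T}\E\|m_t\|^2\le\frac\Delta\g+C_1\sigma^2\sum_{t<T}\E D_t^{2\alpha}\le\frac\Delta\g+C_1\sigma^2\,T(a_0T)^{-2\alpha}.
\]
This is \eqref{eq-rate}. For $p=2$, letting $T\to\infty$ gives \eqref{eq-sum}. In this case $\sum e_t^2=\sigma^2\sum D_t<\infty$ almost surely, so $F(x_t)$ converges by the Robbins--Siegmund theorem.

For conclusion 3, put $\Phi_t=F(x_t)-F^\ast+2C_1\g\sigma^2/a_t$. By \eqref{eq-descent}, \eqref{eq-noise} and the hypotheses,
\begin{align*}
\Phi_t-\E_t\Phi_{t+1}&\ge c_1\g\|m_t\|^2+C_1\g e_t^2\ge\frac{c_1\g}2\|m_t\|^2+\frac{c_1\g}2\big(\|m_t\|^2+e_t^2\big)\\
&\ge c_1\g\lambda\big(F(x_t)-F^\ast\big)+\frac{c_1\g\sigma_0^2}{2Ca_t}\ge c\min\Big\{\g\lambda,\frac{\sigma_0^2}{\sigma^2}\Big\}\Phi_t ,
\end{align*}
where $c>0$ depends only on $\theta$ and $\g L$. Conclusion 3 follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-adaptive}]
Put $\bar\g=(1-\theta^2)/L$ and $y=\sum_t\|g_t\|^2$. We first show that $y<\infty$ almost surely. This is clear from the formula for $\g_t$ if $\g_t>\bar\g$ for all $t$. Otherwise, one of the events $\{\g_k\le\bar\g\}\in\G_k$ occurs. On this event \eqref{eq-descent} holds for all $t\ge k$. Since $\sum e_t^2<\infty$ almost surely, the Robbins--Siegmund theorem gives $\sum\g_t\|m_t\|^2<\infty$. By \eqref{eq-moments} and the conditional Borel--Cantelli lemma, $\sum\g_t\|g_t\|^2<\infty$. But
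\[
\sum_t\g_t\|g_t\|^2\ge\g_0\int_0^y(1+\beta z)^{-\nu}\,dz
\]
and $\nu\le1$. So $y<\infty$. In particular, $\g_t$ has a positive limit, and $\sum\E_t\min\{1,\|g_t\|^2\}<\infty$.

By \eqref{eq-moments}, there is a $c>0$ such that $e_t\le c\|m_t\|$ implies $\E_t\|g_t\|\ge\|m_t\|/2$ and $\E_t\|g_t\|^2\le C\|m_t\|^2$. In that case, the Paley--Zygmund inequality bounds the conditional probability of $\{\|g_t\|\ge\|m_t\|/4\}$ below by a positive constant. Thus, in all cases,
\[
\min\{1,\|m_t\|^2\}\le C\big(\E_t\min\{1,\|g_t\|^2\}+e_t^2\big).
\]
So $\sum\|m_t\|^2<\infty$ almost surely. Finally, $F(x_{t+1})-F(x_t)\le\g_0\|m_t\|\|g_t\|+L\g_0^2\|g_t\|^2/2$. The right side is summable and $F(x_t)\ge F^\ast$, so $F(x_t)$ converges.
\end{proof}

\subsection{The proof of Theorem \ref{THM-sharp}}
Write $a=a_0$. Let $z>0$ and an integer $k>a$ be parameters. Let $\Omega\subset\R^k$ be the vertex set of a regular simplex inscribed in the unit sphere, with the uniform measure. Its mean is $0$, and distinct vertices have inner product $-1/k$.

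For a suitable $d$, there are pairwise anticommuting skew-symmetric orthogonal $d\times d$ matrices $J_1,\dots,J_k$ (Hurwitz--Radon). For $w\in\R^k$ put $J(w)=\sum w_iJ_i$. Then $\langle J(w)x,x\rangle=0$ and $\|J(w)x\|=\|w\|\|x\|$. Start from a unit vector $x_0$, and define
\[
H(x,\omega)=L\big(x+\sqrt{az_x}\,J(\omega)x\big),\qquad z_x=\frac z{\max\{1,\|x\|^2\}} .
\]
This is a random gradient of $F$, it is Lipschitz in $x$, and $\|H-\nabla F\|\le\sigma:=L\sqrt{az}$.

The mean $\bar\omega$ of any $a$ vertices satisfies $a\|\bar\omega\|^2\ge1-(a-1)/k$. So, for every batch of size $a$ at $x$,
\begin{align*}
\|G_a\|^2&=L^2\|x\|^2\big(1+az_x\|\bar\omega\|^2\big)\ge L^2\|x\|^2\big(1+z_x(1-a/k)\big),\\
\frac{V_a}a&=L^2\|x\|^2\,az_x\,\frac{1-\|\bar\omega\|^2}{a-1}\le L^2\|x\|^2z_x(1+1/k).
\end{align*}
Suppose that $z/(1+z)<\theta^2$. For large $k$ we have $z(1+1/k)<\theta^2(1+z(1-a/k))$. By linearity, the same holds with any $z_x\in[0,z]$ in place of $z$. Hence every batch of size $a$ passes strictly at every $x\ne0$.

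Put $c=\g^2L^2z(1-a/k)$ and $\Lambda=(1-\g L)^2+c$. Since the noise is orthogonal to $x_t$,
\begin{equation}\label{eq-growth}
\|x_{t+1}\|^2\ge\Lambda\|x_t\|^2\ \text{ if }\|x_t\|\le1,\qquad\|x_{t+1}\|^2\ge c\ \text{ if }\|x_t\|>1 .
\end{equation}
As $k\to\infty$, $\Lambda$ increases to $1+\g L\big(\g L(1+z)-2\big)$.

If $\theta^2+\g L/2>1$, choose $z>0$ with $1-\g L/2<z/(1+z)<\theta^2$. Then $\g L(1+z)>2$, so $\Lambda>1$ for large $k$. By \eqref{eq-growth}, $\|x_t\|^2\ge\min\{1,c\}$ for all $t$. Also, $\|x_{t+1}\|\le|1-\g L|\|x_t\|+\g\sigma$, so the iterates are uniformly bounded when $\g L<2$. This proves conclusion 1.

If $\theta^2+\g L/2=1$, let $z$ increase to $\theta^2/(1-\theta^2)$, and let $k\to\infty$ fast enough. Then $\Lambda\to1$ from below, while $\Delta=L/2$, $\sigma$ stays bounded and $c$ stays away from $0$. By \eqref{eq-growth}, $\|x_t\|^2\ge\Lambda^t\min\{1,c\}$. So $\sum_t\|\nabla F(x_t)\|^2\ge L^2\min\{1,c\}/(1-\Lambda)\to\infty$. This proves conclusion 2. \qed

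\subsection{The proof of Theorem \ref{THM-samples}}
Here constants may depend on the parameters listed in the theorem. Note that Assumption \ref{as-cost} holds with $p=2$. We need the following Fuk--Nagaev inequality. For $s>2$ it is a special case of \cite[Theorem 3.1]{EL}, and for $s=2$ it follows from Kolmogorov's maximal inequality.

\begin{lemma}\label{lemma-FN}
Let $U_1,\dots,U_N$ be independent mean zero random vectors in a Euclidean space, let $s\ge2$, and put $\Gamma=\sum_j\E\|U_j\|^2$. Then, with $C_s$ depending only on $s$,
\[
\Prob\Big(\max_{n\le N}\Big\|\sum_{j\le n}U_j\Big\|\ge2\sqrt\Gamma+y\Big)\le\exp\Big(-\frac{y^2}{3\Gamma}\Big)+\frac{C_s}{y^s}\sum_j\E\|U_j\|^s\quad\text{for all }y>0 .
\]
\end{lemma}

\begin{proof}[Proof of conclusion 1]
By \eqref{eq-sum}, $\ve^2\E T_\ve\le C$. So $\Prob(T_\ve>T)\le\eta/2$ for some positive integer $T\le C\ve^{-2}$. Let $B\ge a_0$ be an integer. Suppose that $b_t>2B$ for some $t<\min\{T,T_\ve\}$, and take the first such $t$. Since $n^+\le2n$, the test fails in iteration $t$ at some $n\in(B,2B]$, although $\|m_t\|>\ve$.

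We bound the probability of such a failure, conditionally on $\G_t$. Let $U_j\in(T_{x_t}\M)^{2B+1}$ have $\xi_j$ in positions $0$ and $j$, and zeros elsewhere. Then
\[
\Big\|\sum_{j\le n}U_j\Big\|^2=\|S_n\|^2+\sum_{j\le n}\|\xi_j\|^2 .
\]
If this is at most $(\theta B\ve/3)^2$ and $n>B$, then $V_n/n\le\theta^2\ve^2/9$ and $\|G_n\|\ge2\ve/3$, so the test passes at $n$. Apply Lemma \ref{lemma-FN} with $N=2B$, $\Gamma\le4B\sigma^2$ and $y=\theta B\ve/6$. For $B\ge C\ve^{-2}$ we have $2\sqrt\Gamma\le y$, so the probability of a failure is at most
\[
\exp(-cB\ve^2)+CB^{1-s}\ve^{-s}.
\]
This is at most $\eta/(2T)$ for some $B\le C\big(\ve^{-2}\log(1/\ve)+\ve^{-(s+2)/(s-1)}\big)$. By a union bound over $t<T$, we have $N_\ve\le2BT\le C\Psi_s(\ve)$ with probability at least $1-\eta$.
\end{proof}

\begin{proof}[Proof of conclusion 2]
On $\R$, let $F(0)=0$, $F'(x)=\max\{-2\ve,\min\{x,2\ve\}\}$ and $x_0=1/(2\ve)$. Then $L=1$ and $\Delta\le1$. Let $H=F'+\xi$, where $\xi$ is symmetric and $\E|\xi|^s\le1$. Put $T=\lfloor c_2\ve^{-2}\rfloor$. By \eqref{eq-moments} and \eqref{eq-telescope},
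\[
\E\sum_{t<T}|g_t|\le C\sum_{t<T}\big(\ve+\E\sqrt{D_t}\big)\le C\big(\ve T+\sqrt T\big)\le\frac{C(c_2+\sqrt{c_2})}\ve .
\]
We can thus fix $c_2>0$ so that $\g\sum_{t<T}|g_t|\le1/(4\ve)$ with probability at least $3/4$. On this event, and for small $\ve$, we have $F'(x_t)=2\ve$ for all $t\le T$.

Let $f(n)$ be the probability that the test fails on $n$ independent copies of $2\ve+\xi$. The expected number of iterations with $F'(x_t)=2\ve$ and $a_t=n$ is at most $1/f(n)$. Suppose that $B$ satisfies
\begin{equation}\label{eq-ladder}
\sum_{n\in\{2,4,8,\dots\},\ n\le B}\frac1{f(n)}\le\frac T8 .
\end{equation}
By Markov's inequality, with probability at least $3/4$ there are at most $T/2$ iterations with $F'(x_t)=2\ve$ and $a_t\le B$. So $N_\ve\ge BT/2$ with probability at least $1/2$. It remains to give one choice of $\xi$ and $B$ for each term of $\Psi_s$.

\medskip\noindent\emph{The first term.}
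Let $\xi=\pm1$ and $B=\ve^{-2}\log(1/\ve)/32$. For even $n\le B$, let $y$ be a possible value of $S_n/n$ nearest to $-2\ve$. Then $|y+2\ve|\le1/n$ and $|y|\le4\ve$. If $S_n/n=y$ and $\ve\le1/8$, then $V_n/n=(1-y^2)/(n-1)>1/n^2\ge G_n^2$, so the test fails. The standard entropy bound for binomial coefficients gives
\[
f(n)\ge\Prob(S_n=ny)\ge(2n)^{-1/2}\exp(-ny^2)\ge(2B)^{-1/2}\ve^{1/2}.
\]
So the sum in \eqref{eq-ladder} is $O(\ve^{-3/2}\log^{3/2}(1/\ve))=o(T)$. Here $BT$ has order $\ve^{-4}\log(1/\ve)$.

\medskip\noindent\emph{The second term.}
Let $\Pi=(\sum_{j\le n}\xi_j^2)^{1/2}$, and recall that $\kappa=(1-\theta^2)/2$. Given all $|\xi_j|$, the conditional mean of $S_n^2$ is $\Pi^2$. So $|S_n|\le(1+\kappa/4)\Pi$ with conditional probability at least $1-(1+\kappa/4)^{-2}$. If also $\Pi\ge16n\ve/\kappa$, then
\[
\sqrt{P_n}\ge(1-\kappa/8)\Pi>(1-\kappa/2)(1+3\kappa/8)\Pi\ge\sqrt{1-\kappa}\,|\Sigma_n| ,
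\]
and the test fails by \eqref{eq-pass}. Since $\Pi\ge\max_j|\xi_j|$, it follows that
\[
f(n)\ge c\min\big\{1,\ n\,\Prob(|\xi|\ge16n\ve/\kappa)\big\}.
\]
Put $B=c_3\ve^{-(s+2)/(s-1)}$ and $J=16B\ve/\kappa$. Let $|\xi|\le J$ have the distribution
\[
\Prob(|\xi|\ge y)=\min\Big\{1,\ \tfrac14J^{-s}(J/y)^{3/2}\Big\}\quad\text{for }0<y\le J .
\]
Then $\E|\xi|^s\le s/(4s-6)\le1$. For $n\le B$ we get $1/f(n)\le C\big(1+J^sB^{-1}\sqrt{n/B}\big)$. So the sum in \eqref{eq-ladder} is at most
\[
C(\log B+B^{s-1}\ve^s)=C(\log B+c_3^{s-1}\ve^{-2}).
\]
This is at most $T/8$ when $c_3$ and $\ve$ are small. Here $BT$ has order $\ve^{-3s/(s-1)}$.
\end{proof}

\subsection{The proof of Theorem \ref{THM-stopping}}
Put $m_t=\nabla F(x_t)$, $y_t=\|m_t\|$ and $D_t'=\E_t(1/a_t-1/b_t)$. Lemma \ref{lemma-bias} gives $\|\E_tg_t-m_t\|^2\le C\sigma^2D_t'$ and $\E_t\|g_t-m_t\|^2\le C\sigma^2$. By Assumption \ref{as-cost}(2),
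\[
\E_tF(x_{t+1})\le F(x_t)-\g_t\Big(\frac12-L\g_t\Big)y_t^2+C\sigma^2\big(\g_tD_t'+L\g_t^2\big).
\]
For large $t$ we have $L\g_t\le1/4$. By the Robbins--Siegmund theorem, $F(x_t)$ converges and $\sum\g_ty_t^2<\infty$ almost surely. In particular, $\liminf y_t=0$.

The rest is the upcrossing argument of Bertsekas and Tsitsiklis \cite{BT}. Put $\chi_t=\|g_t-m_t\|-\E_t\|g_t-m_t\|$. The martingale $\sum\g_t\chi_t$ is bounded in $L^2$, so it converges almost surely. Also,
\[
y_{t+1}-y_t\le L'\g_t(y_t+C\sigma+\chi_t).
\]
Suppose that $\limsup y_t>2c>0$. Then there are infinitely many disjoint intervals $[t',t'']$ such that $y_{t'}\le c$, $y_{t''}>2c$ and $c<y_t\le2c$ for $t'<t<t''$. Along these intervals,
\[
c\le L'(2c+C\sigma)\sum_{t'\le t<t''}\g_t+o(1).
\]
Since $\g_{t'}\to0$, the sums $\sum_{t'<t<t''}\g_ty_t^2$ are eventually bounded away from $0$. This contradicts $\sum\g_ty_t^2<\infty$. Hence $y_t\to0$ almost surely. \qed

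\begin{thebibliography}{99}

\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program. 199 (2023), 165--214.

\bibitem{BT} D. P. Bertsekas, J. N. Tsitsiklis, \emph{Gradient convergence in gradient methods with errors}, SIAM J. Optim. 10 (2000), 627--642.

\bibitem{BBN} R. Bollapragada, R. Byrd, J. Nocedal, \emph{Adaptive sampling strategies for stochastic optimization}, SIAM J. Optim. 28 (2018), 3312--3343.

\bibitem{Bonnabel} S. Bonnabel, \emph{Stochastic gradient descent on Riemannian manifolds}, IEEE Trans. Automat. Control 58 (2013), 2217--2229.

\bibitem{BCN} L. Bottou, F. E. Curtis, J. Nocedal, \emph{Optimization methods for large-scale machine learning}, SIAM Review 60 (2018), 223--311.

\bibitem{BCNW} R. H. Byrd, G. M. Chin, J. Nocedal, Y. Wu, \emph{Sample size selection in optimization methods for machine learning}, Math. Program. 134 (2012), 127--155.

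\bibitem{CR} Y. S. Chow, H. Robbins, \emph{On optimal stopping rules for $S_n/n$}, Illinois J. Math. 9 (1965), 444--454.

\bibitem{DYJG} S. De, A. Yadav, D. Jacobs, T. Goldstein, \emph{Automated inference with adaptive batches}, AISTATS 2017.

\bibitem{EL} U. Einmahl, D. Li, \emph{Characterization of LIL behavior in Banach space}, Trans. Amer. Math. Soc. 360 (2008), 6677--6693.

\bibitem{FUKSH} A. Fazla, A. Upadhyay, E. C. Kaya, M. B. Sahin, A. Hashemi, \emph{Why does adaptive batching help LLM pretraining? A perspective from unbounded variance}, arXiv:2610.02355.

\bibitem{GL} S. Ghadimi, G. Lan, \emph{Stochastic first- and zeroth-order methods for nonconvex stochastic programming}, SIAM J. Optim. 23 (2013), 2341--2368.

\bibitem{HGP} F. S. Hashemi, S. Ghosh, R. Pasupathy, \emph{On adaptive sampling rules for stochastic recursions}, Proceedings of the 2014 Winter Simulation Conference.

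\bibitem{LLK} T. T.-K. Lau, H. Liu, M. Kolar, \emph{AdAdaGrad: Adaptive batch size schemes for adaptive gradient methods}, arXiv:2402.11215.

\bibitem{LO} X. Li, F. Orabona, \emph{On the convergence of stochastic gradient descent with adaptive stepsizes}, AISTATS 2019.

\bibitem{LMRS} B. F. Logan, C. L. Mallows, S. O. Rice, L. A. Shepp, \emph{Limit distributions of self-normalized sums}, Ann. Probab. 1 (1973), 788--809.

\bibitem{RS} H. Robbins, D. Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, 233--257.

\bibitem{SHP} S. Shashaani, F. S. Hashemi, R. Pasupathy, \emph{ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization}, SIAM J. Optim. 28 (2018), 3145--3176.

\bibitem{SP} \emph{A stochastic gradient method with self-piloted sample sizes}, arXiv:2612.28818.

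\bibitem{Wu} H. Wu, \emph{Convergence of Riemannian stochastic gradient descents: varying batch sizes and nonstandard batch forming}, arXiv:2604.06350.

\end{thebibliography}

\end{document}
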